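# A 1.77-Approximation for Steiner Forest via Discounted Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moat-growing algorithm of Agrawal, Klein and Ravi and of Goemans and Williamson approximates Steiner forest within a factor of 2. This factor stood for over thirty years, and the best ratio we are aware of is 1.994. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm whose expected cost is at most $10/7+\ln(7/5)+\varepsilon$ times the optimum. For small $\varepsilon$ this is below 1.77. The guarantee holds in all undirected graphs with nonnegative edge costs.

Our starting point is the recent use of discounted bids for facility location. We let the moats bid on additional edges, and we show how to compete with the best bid on a tree of arbitrary size. When these bids do not save enough, a linear program yields a random tree whose contraction lowers the optimum enough, in expectation, to pay for the tree.

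## 1 Introduction

In the Steiner forest problem we are given an undirected graph with nonnegative rational edge costs $c$ and a set $D$ of vertex pairs. The goal is to find a cheapest edge set that connects the two ends of every pair. We write $\mathsf{opt}$ for its cost. The problem contains Steiner tree, so it is NP-hard to approximate within $96/95$ [CC08].

The classical 2-approximation [AKR95, GW95] grows dual variables, called *moats*, around the components that still separate a pair. It returns a forest that costs at most twice the total width of the moats. The factor 2 was first beaten by Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi [AGH+25a], who obtained $2-10^{-11}$. Gupta and Traub [GT25] simplified their approach and reached 1.994. For Steiner tree, in contrast, the ratio $\ln 4+\varepsilon$ has long been known [BGRS13].

Lagrangian-multiplier-preserving algorithms for facility location were recently in a similar position: a classical factor of 2 had been improved only by about $10^{-7}$. Buhai et al. [BCF+26] then reached 1.9499. They let a client with budget $\alpha$ offer only $[\alpha-\gamma d]^+$ to a facility at distance $d$, where $\gamma>1$, and they bound what clients really pay instead of their dual values. We ask whether discounted bids can also move Steiner forest well away from 2, and we show that they can.

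### 1.1 Our Contribution

Let $\rho_0=\frac{10}{7}+\ln\frac75=1.7650\ldots$

**Theorem 1.1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for Steiner forest that always returns a feasible solution and has expected cost at most $(\rho_0+\varepsilon)\,\mathsf{opt}$.*

By Markov's inequality, the cheapest of logarithmically many independent runs is a 1.77-approximation with high probability. The exponent of the running time is a very large constant depending on $\varepsilon$. The guarantee is relative to the integral optimum.

Let $Y$ be the total width of the moats, so that the classical solution costs at most $2Y\le 2\,\mathsf{opt}$. The proof has three steps.

1. **Bids.** Buying a tree makes some moats unnecessary and lowers the bound $2Y$. We call this saving the *bid* on the tree. We buy edges whenever the saving exceeds $\gamma$ times their cost, and we lower $\gamma$ gradually from about 2 to 1.

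2. **Trees of arbitrary size.** For Steiner tree it suffices to consider trees with boundedly many terminals [BD97]. In a forest instance, terminals stop growing at different times, and one long path may collect bids from many scales. We show how to compete with all trees at a loss of $1+O(\varepsilon)$ (Theorem 3.2). This is our main technical result.

3. **Contraction.** A tree that joins $m$ moats is credited with only $m-1$ of them. The resulting loss $Z$ matters when the optimum has many small trees. If $Z$ is at most about $5(\mathsf{opt}-Y)$, the bids already give the ratio $\rho_0+O(\varepsilon)$. Otherwise we sample a small tree from a linear program, contract it and recurse.

### 1.2 Further Related Work

**Relative greedy.** Buying components in order of saving per unit cost is Zelikovsky's relative greedy method, which gives $1+\ln2+\varepsilon$ for Steiner tree [Zel96]. Gupta and Traub [GT25] brought it to Steiner forest, using components of bounded size on top of an extended moat-growing process. The integration in Lemma 4.1 is the usual relative greedy analysis. The new element is Theorem 3.2.

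**Autarkic sets and recursion.** The trees that we contract generalize the autarkic pairs of [AGH+25a] and the triples of [GT25]. A moat crossed only once by the optimum lets us prune the optimum before recursing, while a moat crossed more often gives slack. This dichotomy comes from the prize-collecting algorithms of Ahmadi et al. [AGH+24, AGH+25b]. Contracting a single tree sampled from a linear program lets us use it without solving a set packing problem.

**Steiner tree.** Recent preprints improve the ratio for Steiner tree below $\ln4$ [ST26a, ST26b]. We do not use these results.

### 1.3 Outline

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 derives Theorem 1.1 from two statements. The first concerns the contraction step and is proved in Section 5. The second is Theorem 3.2, which is proved in Section 6.

## 2 Preliminaries

Fix $\varepsilon\le10^{-4}$ with $1/\varepsilon$ an integer, and write $[x]^+=\max\{x,0\}$.

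**Instances.** We pass to shortest-path distances and identify points at distance zero. An instance $I$ is then a metric $c$ on a set $V$ of $n$ points, together with a set $D$ of pairs of distinct points. The smallest and largest distances between distinct points are $c_{\min}>0$ and $c_{\max}$. All edge sets lie in the complete graph on $V$. A set $S$ *separates* a pair if it contains exactly one of its ends, and $\delta(S)$ is the set of edges leaving $S$.

For $X\subseteq V$, let $\mathrm{st}(X)$ be the cost of a cheapest tree containing $X$. Such a tree can be found in polynomial time when $|X|$ is bounded [DW71]. Doubling a tree gives a closed walk, which shows the following.

**Fact 2.1.** *A tree containing $m\ge2$ points at pairwise distance at least $r$ costs at least $mr/2$.*

The instance $I/X$ arises by contracting $X$, taking shortest-path distances, and discarding the pairs inside $X$. A solution of $I/X$ together with a tree containing $X$ gives a solution of $I$ whose cost is at most the sum of their costs.

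**Moat growing.** The process of [AKR95, GW95] maintains a forest $F_s$ at each time $s\ge0$, with $F_0=\emptyset$. A vertex is *live* at time $s$ if it belongs to a pair that $F_s$ does not connect. A component of $F_s$ is *active* if it contains a live vertex. An edge between two different components gains *load* at a rate equal to the number of its ends in active components. When its load reaches its cost, the edge is added, with ties handled one at a time.

The process stops by time $c_{\max}/2$ with a feasible forest $F$, and $F_s=F$ from then on. If $u$ and $v$ are live at time $s$ and lie in different components of $F_s$, then

$$c(u,v)\ge 2s. \tag{1}$$

We split the time axis at all times when an edge is added and at all times $c(u,v)/\varepsilon$. A *moat* $S$ is an active component during one of the resulting intervals. Its *width* $y_S$ is the length of that interval, and we also write $S$ for its vertex set. There are polynomially many moats, and their vertex sets form a laminar family. Every edge $e$ satisfies

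$$\sum_{S:\,e\in\delta(S)}y_S\le c(e). \tag{2}$$

Let $Y=\sum_S y_S$.

**The optimum.** Fix an optimal forest $F^\star$, and let $\mathcal T$ be the set of its trees with at least one edge. Every edge of $F^\star$ lies on the path of some pair. Each moat has degree $\deg S:=|\delta(S)\cap F^\star|\ge1$. For $K\in\mathcal T$, let
$$u(K)=c(K)-\sum_S y_S|\delta(S)\cap K|,$$
which is nonnegative by (2). The *slack* of the instance is

$$\Delta:=\mathsf{opt}-Y=\sum_S y_S(\deg S-1)+\sum_{K\in\mathcal T}u(K)\ \ge 0. \tag{3}$$

## 3 Moat Growing with Discounted Bids

Within one call of the algorithm, the forests $F_s$ and the live vertices are computed once and then kept fixed.

### 3.1 Bids

For a set $H$ of purchased edges, let $n_s(H)$ be the number of components of $H\cup F_s$ that contain a vertex live at time $s$. Define

$$\Phi(H)=2\int_0^\infty n_s(H)\,ds .$$

Thus $\Phi(\emptyset)=2Y$. The usual degree argument shows that $\Phi(H)$ pays for completing $H$.

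**Lemma 3.1.** *For every $H$, we can find in polynomial time a set $F'\subseteq F$ such that $H\cup F'$ is feasible and $c(F')\le\Phi(H)$.*

*Proof.* Start from $H\cup F$. Scan the edges of $F$ in reverse order of addition, and delete an edge whenever feasibility is preserved. Let $F'$ be the set of surviving edges, and let $F'_{>s}$ consist of those added after time $s$.

When an edge $e\in F'_{>s}$ was scanned, the current solution contained $H\cup F_s\cup F'_{>s}$. So this feasible set becomes infeasible without $e$. It follows that $F'_{>s}$ is a forest on the components of $H\cup F_s$, and that each leaf of this forest separates a pair. Every leaf therefore contains a live vertex. Hence the components with a live vertex have total degree at most $2n_s(H)$.

This total degree bounds the rate at which $F'$ gains load at time $s$. The final load of each edge of $F'$ equals its cost, so integrating over $s$ proves the lemma. ∎

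Given $H$ and a set $X\subseteq V$, let $\nu_s(X)$ be the number of components of $H\cup F_s$ that contain a vertex of $X$ live at time $s$. This number is non-increasing in $s$. When a tree appears as the argument of a set function, we mean its vertex set. The *bid* on a tree $K$ is

$$\mathrm{bid}_H(K)=2\int_0^\infty[\nu_s(K)-1]^+\,ds .$$

It is a lower bound on $\Phi(H)-\Phi(H\cup K)$.

**Theorem 3.2.** *For fixed $\varepsilon$, there is a deterministic polynomial-time procedure that, given $H$ and a rational $\gamma\ge1$, does one of the following.*

* *It returns an edge set $E$ with $\Phi(H)-\Phi(H\cup E)>\gamma\,c(E)$.*
* *It correctly reports that $\mathrm{bid}_H(K)\le(1+100\varepsilon)\,\gamma\,c(K)$ for every tree $K$.*

The set $E$ need not be connected.

> **Algorithm 1 (Discounted bids).**
> 1. Set $H=\emptyset$.
> 2. For $i=\lceil\log_{1+\varepsilon}2\rceil,\dots,1,0$, set $\gamma=(1+\varepsilon)^i$. While Theorem 3.2 returns a set $E$, add $E$ to $H$.
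> 3. Return $H\cup F'$, with $F'$ from Lemma 3.1.

Each purchase merges components of $(V,H)$, so there are fewer than $n$ purchases.

### 3.2 Motivation for a Second Step

Suppose first that $m$ terminals must all be connected. They are at distance 2 from each other and at distance 1 from a common center. Moat growing may pay $2(m-1)$. The star costs $m$ and receives the bid $2(m-1)$, so bids detect this loss.

Now take $m$ disjoint pairs, each at distance slightly above 1, and let all other distances be 1. All components merge at time $1/2$, and moat growing may pay $2m-1$ although the optimum is close to $m$. A tree on $k$ vertices receives the bid $k-1$ and costs at least $k-1$, so no bid exceeds its cost. The right move is to buy the edge of one pair and start again. The second step generalizes this move.

### 3.3 The Full Algorithm

Let $N=2\varepsilon^{-2/\varepsilon}$.

**Definition 3.3.** A *candidate* $C=(X_C,\sigma_C)$ consists of a set $X_C\subseteq V$ with $2\le|X_C|\le N$ and a radius $\sigma_C\in\{c(u,v):u,v\in V\}$, which may be zero. It *settles* a moat $S$ if

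* the interval of $S$ starts at time $\sigma_C/\varepsilon$ or later, and
* both ends of every pair separated by $S$ lie within distance $\sigma_C$ of $X_C$.

The following linear program has polynomial size.

$$
\begin{aligned}
\max\quad&\frac74\sum_S y_Sz_S-\sum_C \mathrm{st}(X_C)\,x_C\\
\text{s.t.}\quad& z_S\le\sum_{C\text{ settles }S}x_C\quad\text{for all }S,\qquad 0\le z\le1,\qquad x\ge0.
\end{aligned}\tag{LP}
$$

> **Algorithm 2 (Steiner forest).**
> 1. If $D=\emptyset$, return $\emptyset$. Otherwise grow the moats and let $A_1$ be the output of Algorithm 1.
> 2. Compute an optimal solution $(x,z)$ of (LP). If $x=0$, return $A_1$.
> 3. Sample one candidate $C$ with probability proportional to $x_C$. Form $A_2$ from a cheapest tree containing $X_C$ and the recursive solution of $I/X_C$.
> 4. Return the cheaper of $A_1$ and $A_2$.

Each call makes at most one recursive call, on fewer points. So the algorithm runs in polynomial time, and its output is always feasible.

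## 4 Approximation Guarantees

At time $s$, call two live vertices *related* if they lie in the same component of $F_s$ or in the same tree of $F^\star$. The classes of the transitive closure of this relation are the *groups*. Let $g_s$ be the number of groups, and let

$$Z=2\int_0^\infty g_s\,ds\ \le\ 2Y .$$

**Lemma 4.1.** *The output of Algorithm 1 satisfies*
$$c(A_1)\le(\rho_0+35\varepsilon)\,\mathsf{opt}+\tfrac27\,(Z-5\Delta).$$

*Proof.* Fix $H$ and $s$, and partition the live vertices according to the components of $H\cup F_s$. For each $K\in\mathcal T$ in turn, merge the parts that meet $K$. This lowers the number of parts by at most $[\nu_s(K)-1]^+$. At the end there are at most $g_s$ parts. Integrating over $s$ gives

$$R:=\Phi(H)-Z\le\sum_{K\in\mathcal T}\mathrm{bid}_H(K). \tag{4}$$

Let $c'=(1+\varepsilon)(1+100\varepsilon)\,\mathsf{opt}$. We claim that $R\le\gamma c'$ throughout the phase with threshold $\gamma$. In the first phase this holds because $R\le2Y\le 2\,\mathsf{opt}$. In later phases it follows from (4) and the report that ended the previous phase. For the same reason, the final value $R_1$ of $R$ is at most $c'$. The initial value is $R_0=2Y-Z\ge0$.

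Define $\psi(r)=1$ for $r\le c'$ and $\psi(r)=c'/r$ for $r>c'$. A purchase that lowers $R$ from $r'$ to $r''$ costs at most $(r'-r'')/\gamma\le\int_{r''}^{r'}\psi$. By Lemma 3.1 and $R_1\le c'$,

$$c(A_1)\le\int_{R_1}^{R_0}\psi+R_1+Z=Z+\int_0^{R_0}\psi .$$

For every $\lambda\ge1$ we have
$$\int_0^{R_0}\psi\le \frac{R_0}{\lambda}+\int_0^\infty\Big[\psi-\frac1\lambda\Big]^+=\frac{R_0}\lambda+c'\ln\lambda .$$
Taking $\lambda=7/5$ gives $c(A_1)\le\frac{10}7Y+\frac27Z+c'\ln\frac75$. The lemma follows from $Y=\mathsf{opt}-\Delta$ and $c'\le(1+102\varepsilon)\,\mathsf{opt}$. ∎

The next lemma handles the case in which the last term of Lemma 4.1 is large. We prove it in Section 5.

**Lemma 4.2.** *If $Z>5\Delta+6\varepsilon\,\mathsf{opt}$, then $x\ne0$, and the sampled candidate satisfies*
$$\mathbb E[\mathsf{opt}(I/X_C)]\le\mathsf{opt}(I)-\big(\tfrac47-16\varepsilon\big)\,\mathbb E[\mathrm{st}(X_C)].$$

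*Proof of Theorem 1.1.* Let $\rho=\rho_0+40\varepsilon$, which is less than 1.77. We show by induction on $n$ that Algorithm 2 has expected cost at most $\rho\,\mathsf{opt}$. This is trivial if $D=\emptyset$.

If $Z\le5\Delta+6\varepsilon\,\mathsf{opt}$, then $c(A_1)\le\rho\,\mathsf{opt}$ by Lemma 4.1. Otherwise, Lemma 4.2 and the induction hypothesis give

$$\mathbb E[c(A_2)]\le\rho\,\mathsf{opt}+\Big(1-\rho\big(\tfrac47-16\varepsilon\big)\Big)\mathbb E[\mathrm{st}(X_C)]\le\rho\,\mathsf{opt}.$$

The last step uses $1.765\cdot(\frac47-0.0016)>1$. Rescaling $\varepsilon$ proves the theorem. ∎

## 5 The Contraction Step

We classify the moats relative to $F^\star$.

* A moat is *thin* if its degree is at most 2 and no tree of $F^\star$ crosses it twice. Otherwise it is *thick*.
* A moat is *owned* by $K\in\mathcal T$ if all its live vertices lie in $K$. If no tree owns it, it is *shared*.

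A tree with a live vertex in $S$ must cross $S$. So a moat of degree 1 is thin and is owned by the tree that crosses it, and a shared moat of degree 2 is thin.

We write $y(\mathcal A)$ for the total width of a family $\mathcal A$ of moats. Let $Y_{\rm thick}$ and $Y_{\rm shared}$ be the total widths of the thick and the shared moats. Checking degrees 1, 2 and at least 3 separately, we obtain

$$\tfrac74Y_{\rm thick}+\tfrac34Y_{\rm shared}\le\tfrac74\sum_Sy_S(\deg S-1)\le\tfrac74\Delta. \tag{5}$$

### 5.1 Contraction Lowers the Optimum

**Lemma 5.1.** *Let $C=(X,\sigma)$ be a candidate, and let $\mathcal A_C$ be the family of thin moats that it settles. Then*
$$\mathsf{opt}(I/X)\le\mathsf{opt}(I)-y(\mathcal A_C)+16\varepsilon\,\mathrm{st}(X).$$

*Proof.* We may assume $\mathcal A_C\neq\emptyset$. Delete from $F^\star$ every edge that crosses a moat of $\mathcal A_C$. By (2), this saves at least $y(\mathcal A_C)$. We use the following observation.

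> (†) If $e$ is the only edge of a tree $K$ in $\delta(S)$, then the two components of $K-e$ have vertex sets $V(K)\cap S$ and $V(K)\setminus S$.

By (†), the pairs that become disconnected are exactly those separated by some moat of $\mathcal A_C$. Let $T$ be the set of their ends. Every vertex of $T$ is within distance $\sigma$ of $X$. Join each remaining component that meets $T$ to $X$, at cost at most $\sigma$. The result is feasible for $I/X$. If $\sigma=0$ we are done, so assume $\sigma>0$. It remains to count these components.

Let $s_1=\sigma/\varepsilon$. All vertices of $T$ are live at time $s_1$. Let $m\ge2$ be the number of components of $F_{s_1}$ that meet $T$. The moats of $\mathcal A_C$ form a laminar family of unions of components of $F_{s_1}$. Hence they have fewer than $2m$ distinct *traces* $S\cap T$.

The trace of $S\in\mathcal A_C$ determines which pairs $S$ separates. Every edge of $F^\star$ lies on the path of a pair, so by (†) a tree crosses $S$ exactly when it contains a pair separated by $S$. The trace therefore determines the at most two trees that cross $S$. This gives fewer than $4m$ combinations of a trace and a crossing tree.

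Suppose that $K$ occurs in $k\ge1$ combinations. By (†), its deleted edges induce at most $k$ distinct bipartitions of $T\cap V(K)$. Choose one edge for each bipartition. Two vertices of $T\cap V(K)$ that are separated by a deleted edge are then separated by a chosen one. So at most $k+1\le2k$ remaining components of $K$ meet $T$. In total, fewer than $8m$ components are joined to $X$.

Finally, pick one vertex of $T$ from each of the $m$ components of $F_{s_1}$. By (1), their nearest points in $X$ are at pairwise distance at least $2(s_1-\sigma)$. Fact 2.1 gives $\mathrm{st}(X)\ge m(s_1-\sigma)\ge m\sigma/(2\varepsilon)$. The new edges thus cost at most $8m\sigma\le16\varepsilon\,\mathrm{st}(X)$. ∎

### 5.2 Every Optimal Tree Yields a Candidate

**Lemma 5.2.** *For every $K\in\mathcal T$, there is a candidate $(X_K,\sigma_K)$ with $X_K\subseteq V(K)$ and $\sigma_K\le\varepsilon^2c(K)$ that has the following property. Let $\mathcal O_K$ be the family of moats owned by $K$ that start at time $\sigma_K/\varepsilon$ or later. The candidate settles all of $\mathcal O_K$, and*

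$$\mathrm{st}(X_K)\le y(\mathcal O_K)+\sum_{S:\,\deg S\ge2}y_S|\delta(S)\cap K|+u(K)+3\varepsilon\,c(K).$$

*Proof.* Consider the radii $r=\varepsilon^{2i}c(K)$ for $i=1,\dots,1/\varepsilon$. Their time windows $[\varepsilon r,\,r/\varepsilon)$ are disjoint. Choose $r$ so that $K$ gains load at most $\varepsilon c(K)$ during its window.

Let $X_K$ be a maximal subset of $V(K)$ with pairwise distances above $r$. If it has only one point, add a second vertex of $K$. By Fact 2.1, $|X_K|\le2c(K)/r\le N$. Let $\sigma_K\le r$ be the largest distance from a vertex of $K$ to $X_K$. A moat owned by $K$ separates only pairs of $K$, so the candidate settles $\mathcal O_K$.

Let $K'$ be the smallest subtree of $K$ that contains $X_K$. Then
$$\mathrm{st}(X_K)\le c(K')\le u(K)+\sum_S y_S|\delta(S)\cap K'|.$$
The moats of degree at least 2 are accounted for in the statement.

A moat of degree 1 that crosses $K'$ is owned by $K$. By (†), it contains a point of $X_K$, so there are at most $|X_K|$ such moats at any time. Before time $\varepsilon r$, they contribute at most $|X_K|\,\varepsilon r\le2\varepsilon c(K)$. During the window, they contribute at most $\varepsilon c(K)$. From time $r/\varepsilon\ge\sigma_K/\varepsilon$ on, they belong to $\mathcal O_K$. ∎

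### 5.3 Proof of Lemma 4.2

Let $Y_{\rm own}=\sum_Ky(\mathcal O_K)$, and let $\mathrm{LP}$ be the optimal value of (LP). The candidates of Lemma 5.2 are distinct, and the families $\mathcal O_K$ are disjoint. Giving all of them value 1 is therefore feasible for (LP). Since $\deg S\le2(\deg S-1)$ when $\deg S\ge2$, Lemma 5.2 and (3) give

$$\mathrm{LP}\ge\tfrac34Y_{\rm own}-2\Delta-3\varepsilon\,\mathsf{opt}. \tag{6}$$

We next bound $Z$. Call a tree $K\in\mathcal T$ *young* at time $s$ if $s<\sigma_K/\varepsilon$. Each young tree meets at most one group. Every group contains both ends of an unconnected pair, so it meets at least two active components. No active component meets two groups. If a group meets no young tree, then each of its moats is shared or lies in some $\mathcal O_K$. Integrating over $s$, we get

$$Z\le Y_{\rm own}+Y_{\rm shared}+2\sum_K\sigma_K/\varepsilon\le Y_{\rm own}+Y_{\rm shared}+2\varepsilon\,\mathsf{opt}. \tag{7}$$

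Suppose that $\mathrm{LP}\le\frac74Y_{\rm thick}$. Then (7), (6) and (5) give

$$\tfrac34Z\le\tfrac74Y_{\rm thick}+\tfrac34Y_{\rm shared}+2\Delta+\tfrac92\varepsilon\,\mathsf{opt}\le\tfrac{15}4\Delta+\tfrac92\varepsilon\,\mathsf{opt}.$$

This contradicts the hypothesis on $Z$. Hence $\mathrm{LP}>\frac74Y_{\rm thick}\ge0$, and in particular $x\neq0$.

Bound $z_S$ by 1 for thick moats, and by $\sum_{C\text{ settles }S}x_C$ for thin ones. This yields

$$\sum_Cx_C\Big(\tfrac74\,y(\mathcal A_C)-\mathrm{st}(X_C)\Big)\ge\mathrm{LP}-\tfrac74Y_{\rm thick}>0 .$$

So $\mathbb E[y(\mathcal A_C)]\ge\frac47\,\mathbb E[\mathrm{st}(X_C)]$, and Lemma 5.1 completes the proof. ∎

## 6 Finding a Profitable Purchase

We now prove Theorem 3.2. We divide time into well-separated bands and treat them in increasing order. In each band we look for a profitable tree of bounded size. If there is none, we subtract the bids of that band from the distances used in the next band.

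Two things must be shown. A tree that is profitable for these discounted distances must yield a real purchase, even though its edges may count the same moats many times (Section 6.3). Conversely, if no band contains a profitable tree, then every bid must be small (Section 6.4).

### 6.1 Two Ways to Cut a Tree

**Lemma 6.1.** *For every integer $h\ge1$, a tree with $m$ edges is the union of at most $m/h+1$ edge-disjoint subtrees, each with at most $2h$ vertices.*

*Proof.* Root the tree. While it has at least $2h$ edges, take a deepest vertex with at least $h$ edges below it. Each branch below this vertex has at most $h$ edges. So we can cut off a union of these branches with between $h$ and $2h-1$ edges. ∎

For the second decomposition, let $Q$ be a tree, let $\emptyset\ne T\subseteq V(Q)$, and let $Q_T$ be the smallest subtree containing $T$. The *junctions* are the vertices of $T$ and the vertices of degree at least 3 in $Q_T$. They split $Q_T$ into paths.

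A *link* is one of these paths together with all subtrees of $Q$ that hang from its inner vertices. The two junctions of a link are its *ends*, and its other vertices are *interior*. Removing the edges and interior vertices of any $k$ links leaves $k+1$ trees. When all links are removed, the remaining trees are the *hubs*. There are fewer than $4|T|$ links and hubs in total.

The *skeleton* is the tree on the junctions that has one edge for each link.

**Lemma 6.2.** *Suppose that $|V(Q)|\le B$ and that $T$ is partitioned into $q+1$ classes. Then there are $q$ skeleton paths between vertices of $T$, each with at most $2\log_2B+1$ links, whose endpoint pairs form a spanning tree on the classes.*

*Proof.* Junctions outside $T$ have degree at least 3 in the skeleton. So every junction is within $\log_2B$ links of $T$. Assign to each junction a nearest vertex of $T$. The vertices assigned to adjacent junctions are at most $2\log_2B+1$ links apart. Hence the graph on $T$ that joins all pairs within this distance is connected. Contract the classes and take a spanning tree. ∎

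### 6.2 The Procedure

Choose an integer $\Lambda\ge2$, depending only on $\varepsilon$, such that

$$h=\Lambda^{1/\varepsilon},\qquad B=2h,\qquad 16\log_2B+10\le\varepsilon\Lambda .$$

For a shift $\theta\in\{0,\dots,1/\varepsilon-1\}$ and for $j\ge1$, define

$$a_j=\frac{\varepsilon c_{\min}}{2n}\,\Lambda^\theta h^{j-2},\qquad b_j=\frac{a_{j+1}}{\Lambda},\qquad \mu_j=\varepsilon a_{j+1}=\varepsilon h a_j .$$

Then $\mu_j\ge(16\log_2B+10)\,b_j$. *Band* $j$ is the interval $[a_j,b_j)$. Let $L$ be the first index with $a_{L+1}>c_{\max}$. For a vertex set $X$ and an edge set $E$, put

$$w_j(X)=2\int_{a_j}^{b_j}\nu_s(X)\,ds,\qquad \mathrm{bid}_j(X)=2\int_{a_j}^{b_j}[\nu_s(X)-1]^+ds,$$

$$\mathrm{gain}_j(E)=2\int_{a_j}^{b_j}\big(n_s(H)-n_s(H\cup E)\big)\,ds .$$

The function $w_j$ is monotone and subadditive, and $w_j-2b_j\le\mathrm{bid}_j\le w_j$. Call a tree *small* if it has at most $B$ vertices.

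For each shift, we start with the metric $\ell_0=\gamma c$ and do the following for $j=1,\dots,L$.

**Test.** If some small tree $Q$ has $\mathrm{bid}_j(Q)>\ell_{j-1}(Q)$, we stop and turn $Q$ into a purchase as in Section 6.3.

**Discount.** Otherwise, every small tree $Q$ satisfies

$$w_j(Q)\le\ell_{j-1}(Q)+2b_j. \tag{8}$$

For $u\neq v$, define

$$\ell'_j(u,v)=\mu_j+\min\{\ell_{j-1}(Q)-w_j(Q):\ Q\text{ a small tree containing }u\text{ and }v\}. \tag{9}$$

These lengths are positive by (8). Let $\ell_j$ be their shortest-path metric.

If all tests fail for all shifts, we make the report in Theorem 3.2.

The number $L$ is polynomial in the input size, and each band requires enumerating $n^{O(B)}$ trees. All lengths are integer combinations of the scaled input costs, the event times and the numbers $a_j,b_j,\mu_j$. They are also bounded by $\gamma c_{\max}+\sum_j\mu_j$. Hence they have polynomial encoding length.

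### 6.3 Turning Discounts into Purchases

**Lemma 6.3.** *Suppose that the test fails in band $j$. Given an edge set $E$, we can find in polynomial time an edge set $E'$ such that*

1. *the two ends of every edge of $E$ are connected in $H\cup F_{b_j}\cup E'$, and*
2. *$\ell_{j-1}(E')-\mathrm{gain}_j(E')\le\ell_j(E)$.*

*Proof.* Write $b=b_j$, $\ell=\ell_{j-1}$ and $\beta=4b(2\log_2B+1)$. Then $2b+2\beta\le\mu_j$. Replace each edge of $E$ by the edges of a shortest path for $\ell'_j$, and process the resulting edges one at a time.

We maintain an edge set $E'$ and a set of *marked* vertices that includes all ends of edges of $E'$. Both start empty. A component of $H\cup F_b\cup E'$ is marked if it contains a marked vertex. Let $m$ be the number of marked components, and define

$$\Psi=\ell(E')-\mathrm{gain}_j(E')+\beta m .$$

Initially $\Psi=0$. It suffices to connect the ends of the current edge $uv$ while raising $\Psi$ by at most $\ell'_j(u,v)$.

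First mark $u$ and $v$, which raises $\Psi$ by at most $2\beta$. Let $Q$ attain the minimum in (9). Let $T$ be the set of vertices of $Q$ that lie in marked components, and suppose that they lie in $q+1$ different components. If $q=0$, then $u$ and $v$ are already connected, and $2\beta\le\ell'_j(u,v)$ by (8).

Otherwise, apply Lemma 6.2 to $Q$ and $T$, with the classes given by these components. Its paths use $k\le q(2\log_2B+1)$ distinct links. Let $Q'$ be the union of these links, and let $U$ be the set of their interior vertices. Add the edges of $Q'$ to $E'$ and mark its vertices. The $q+1$ components merge into one, which contains all newly marked vertices. Thus $u$ and $v$ become connected, and $m$ falls by $q$.

We now bound the change in $\mathrm{gain}_j$. Fix $s\in[a_j,b)$. Before the addition, the vertices of $U$ lay in unmarked components, and these contain no edge of $E'$. So the live vertices of $U$ lay in exactly $\nu_s(U)$ components of $H\cup F_s\cup E'$. Afterwards they lie in at most $k$ components. Therefore $\mathrm{gain}_j(E')$ rises by at least $w_j(U)-2bk$.

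Removing the edges and interior vertices of the $k$ links from $Q$ leaves $k+1$ small trees. Applying (8) to each of them and using subadditivity, we get

$$w_j(Q)\le w_j(U)+\ell(Q)-\ell(Q')+2b(k+1).$$

The total increase of $\Psi$ is therefore at most

$$
\begin{aligned}
2\beta+\ell(Q')-w_j(U)+2bk-\beta q&\le \ell(Q)-w_j(Q)+2b+2\beta+(4bk-\beta q)\\
&\le\ell'_j(u,v),
\end{aligned}
$$

since $4bk\le\beta q$. ∎

Suppose now that the test succeeds in band $J$ with a tree $Q$. Let $E_{J-1}$ be the edge set of $Q$. Then
$$\mathrm{gain}_J(E_{J-1})\ge\mathrm{bid}_J(Q)>\ell_{J-1}(E_{J-1}).$$
For $j=J-1,\dots,1$, obtain $E_{j-1}$ from $E_j$ by Lemma 6.3.

By repeated use of property 1, the ends of every edge of $E_{j-1}$ are connected in $H\cup F_s\cup E_0$ for all $s\ge a_j$. Hence $\mathrm{gain}_j(E_0)\ge\mathrm{gain}_j(E_{j-1})$. Property 2 then telescopes to

$$\Phi(H)-\Phi(H\cup E_0)\ge\sum_{j=1}^J\mathrm{gain}_j(E_{j-1})>\ell_0(E_0)=\gamma\,c(E_0).$$

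The procedure returns $E_0$.

### 6.4 Correctness of the Report

Suppose that all tests fail, and let $K$ be any tree with at least one edge.

The gaps $[b_j,a_{j+1})$ are pairwise disjoint as $j$ and $\theta$ vary. Fix a shift whose gaps contribute at most an $\varepsilon$ fraction of $\mathrm{bid}_H(K)$. The times before $a_1$ contribute at most $2na_1\le\varepsilon c_{\min}\le\varepsilon\gamma c(K)$. Thus

$$(1-\varepsilon)\,\mathrm{bid}_H(K)\le\varepsilon\gamma\,c(K)+\sum_{j=1}^L\mathrm{bid}_j(K). \tag{10}$$

Consider the components of $H\cup F_{a_j}$ that contain a vertex of $K$ live at time $a_j$. From each of them choose the vertex of $K$ that stays live longest, breaking ties by a fixed order. Let $X_j$ be the set of chosen vertices, and let $k_j=|X_j|$. Then $X_{j+1}\subseteq X_j$, and $\nu_s(X_j)=\nu_s(K)$ for all $s\ge a_j$.

Let $J$ be the last index with $k_J\ge2$. All later terms of the sum in (10) vanish. If there is no such index, the whole sum vanishes and we are done. The intervals $[a_j/2,a_j]$ are disjoint, and $\nu_s(K)\ge k_j$ on the $j$-th of them. Hence

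$$\sum_{j\le J}a_jk_j\le2\sum_{j\le J}a_j(k_j-1)\le2\,\mathrm{bid}_H(K). \tag{11}$$

For $j\le J$, let $K_j$ be a shortest tree containing $X_j$ in the metric $\ell_{j-1}$, and let $\tau_j$ be its length. By shortcutting, we may assume that $K_j$ has fewer than $2k_j$ vertices. Note that $\tau_1\le\gamma c(K)$.

**Claim 6.4.** *For $j<J$,*
$$\mathrm{bid}_j(K)\le\tau_j-\tau_{j+1}+16\varepsilon a_jk_j+8\varepsilon a_{j+1}k_{j+1}.$$
*Moreover, $\mathrm{bid}_J(K)\le\tau_J+3\varepsilon a_Jk_J$.*

*Proof.* Use Lemma 6.1 to cut $K_j$ into $P\le2k_j/h+1$ small pieces.

Let $j<J$. In each piece, let $T$ consist of the vertices that lie in $X_{j+1}$ or in another piece. Each such $T$ is nonempty. The pieces and their shared vertices form a tree under incidence, so the sizes of the sets $T$ sum to at most $2P+k_{j+1}$. Split each piece into links and hubs with respect to its set $T$. This gives at most $4(2P+k_{j+1})$ edge-disjoint small trees that cover $K_j$.

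By (9), a link $Q$ with ends $u$ and $v$ satisfies
$$w_j(Q)+\ell_j(u,v)\le\ell_{j-1}(Q)+\mu_j.$$
By (8), a hub $Q$ satisfies $w_j(Q)\le\ell_{j-1}(Q)+\mu_j$. The edges $uv$ of all the links form a connected graph containing $X_{j+1}$, so their total $\ell_j$-length is at least $\tau_{j+1}$. Summing, and using subadditivity of $w_j$, we get

$$w_j(X_j)+\tau_{j+1}\le\tau_j+4\mu_j\big(4k_j/h+2+k_{j+1}\big).$$

The first bound follows, since $\mathrm{bid}_j(K)\le w_j(X_j)$, $k_{j+1}\ge2$ and $\mu_j=\varepsilon ha_j=\varepsilon a_{j+1}$.

Now let $j=J$. If $K_J$ is small, the failed test gives $\mathrm{bid}_J(K)\le\mathrm{bid}_J(K_J)\le\tau_J$. Otherwise $k_J>h$, so $P\le3k_J/h$. Summing (8) over the pieces then gives
$$\mathrm{bid}_J(K)\le w_J(X_J)\le\tau_J+\mu_JP\le\tau_J+3\varepsilon a_Jk_J. \qquad ∎$$

Summing Claim 6.4 over $j$ and applying (11) gives
$$\sum_j\mathrm{bid}_j(K)\le\gamma c(K)+48\varepsilon\,\mathrm{bid}_H(K).$$
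Together with (10), this yields

$$\mathrm{bid}_H(K)\le\frac{1+\varepsilon}{1-49\varepsilon}\,\gamma\,c(K)\le(1+100\varepsilon)\,\gamma\,c(K).$$

The report is therefore correct, and Theorem 3.2 follows. ∎

## References

[AGH+24] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. Prize-collecting Steiner tree: a 1.79 approximation. STOC 2024.

[AGH+25a] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest. FOCS 2025.

[AGH+25b] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi. 2-approximation for prize-collecting Steiner forest. *J. ACM* 72(2), 2025.

[AKR95] A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* 24(3), 1995.

[BCF+26] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, L. Vogl. A better-than-2 approximation for $k$-median, Part I: the power of general bids. arXiv:2610.18144, 2026.

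[BD97] A. Borchers, D.-Z. Du. The $k$-Steiner ratio in graphs. *SIAM J. Comput.* 26(3), 1997.

[BGRS13] J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM* 60(1), 2013.

[CC08] M. Chlebík, J. Chlebíková. The Steiner tree problem on graphs: inapproximability results. *Theoret. Comput. Sci.* 406(3), 2008.

[DW71] S. Dreyfus, R. Wagner. The Steiner problem in graphs. *Networks* 1(3), 1971.

[GT25] A. Gupta, V. Traub. Steiner forest: a simplified better-than-2 approximation. Preprint, 2025.

[GW95] M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24(2), 1995.

[ST26a] From Steiner forest to Steiner tree: breaking the ln 4 barrier. arXiv:2612.21415, 2026.

[ST26b] An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

[Zel96] A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical report, University of Virginia, 1996.
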